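# Optimal Community Recovery in Weighted Networks with Node Heterogeneity of Unknown Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp error rates for community recovery are known when the nodes of a community are interchangeable, or differ through a prescribed degree correction. Weighted networks have no canonical correction: a node may affect the number of its edges, or the size, spread or shape of their weights. We study a model in which each node has a latent position, the law of an edge weight is an unknown function of the two positions, and the communities are the connected components of the latent space. We give a polynomial-time algorithm that attains the optimal misclustering exponent and the exact recovery threshold. It is not told the latent space, the weight distributions, the form of the heterogeneity or the number of communities, and the matching lower bound holds for estimators that know all of these. The results cover sparse networks with any compact latent space. They also cover networks, including dense ones, in which a vanishing community signal is hidden under low-dimensional heterogeneity of constant size. Special cases are the heterogeneous, degree-corrected and count-valued weighted block models posed as open problems by Xu, Jog and Loh.

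## 1 Introduction

The stochastic block model (SBM) has a precise theory of optimal recovery [1, 19, 20]. Xu, Jog and Loh [18] extended this theory to networks whose edge weights come from two unknown densities. They showed that the optimal error rate is governed by a Renyi divergence, and that it can be attained by discretizing the weights. In this sense, not knowing the densities costs nothing.

Their model treats all nodes of a community alike. For unweighted networks, the usual remedy is to multiply edge probabilities by node parameters, and optimal rates are known for several such models [4, 8, 10]. Weights allow many more possibilities. A large country has more trading partners and also larger trade flows, while a noisy sensor changes the spread of all its measurements. Xu, Jog and Loh asked whether discretization remains optimal under degree correction, and Aicher et al. [2] left the correction of the weights themselves for future work.

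We answer this question without choosing a correction. Each node has a latent position in a compact space whose connected components are the communities, and the weight law depends on the positions in an unknown way. One algorithm, given only the weight matrix and a discretization level, misclusters a fraction $\exp(-(1+o(1))E_n)$ of the nodes. The exponent $E_n$ measures the separation between the two closest positions in different communities. No estimator does better, even if it knows the model.

The result is most surprising when the heterogeneity is much stronger than the communities. Suppose that
$$A_{uv}=F(\theta_u,\theta_v)+\varepsilon\,\sigma_u\sigma_v+W_{uv},\qquad \sigma_u=\pm1, \tag{1.1}$$
where the scalars $\theta_u$, the continuously differentiable function $F$ and the noise density are unknown. At this smoothness, spectral methods are only guaranteed to estimate the entries $F(\theta_u,\theta_v)$ with error of order $n^{-1/3}$ [17]. There is also evidence that efficient methods cannot reach the minimax rate for such problems [13]. Our algorithm is nevertheless optimal as soon as $\varepsilon\gg n^{-1/2}$, and its exponent is the same as if $F$ were absent.

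Heterogeneity is not always harmless. For sparse networks with Gaussian weights and additive node effects, we show that it lowers the optimal exponent exactly when the two means differ by more than two standard deviations.

**Related work.** The Chernoff–Hellinger (CH) divergence is due to Abbe and Sandon [1]. Yun and Proutiere [19] treat finitely many edge labels, and Avrachenkov et al. [5] treat homogeneous models with general known weight laws. Qing [14] studies spectral clustering for weighted networks whose mean has a multiplicative degree correction. Communities have been modeled as curves in a latent space in [15]. We know of no earlier sharp exponent for heterogeneity of unspecified form.

We borrow several tools. Binning the weights and the outline of the algorithm come from [18]. Our splitting routine is a one-sided version of the Frieze–Kannan decomposition [9], computed with the Alon–Naor algorithm [3] as in [7]; see also [11]. We also use single linkage on dense regions [6], the type of large deviation bound in Hoeffding's test [12], and differencing as in partially linear regression [16]. The main new step applies the decomposition to differences between nearby rows. This discretizes the *nodes* into boundedly many blocks while preserving information at both the scale of the heterogeneity and the scale of the signal.

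Section 2 defines the model and Section 3 describes the algorithm. Sections 4 and 5 state the results on misclustering and exact recovery. Section 6 organizes the proof of the upper bound, and Section 7 lists open questions. The remaining proofs are in the appendices.

## 2 Model and problem formulation

### 2.1 Model definition

Let $\mathcal X$ be a compact metric space with connected components $\mathcal X_1,\dots,\mathcal X_K$, where $K\ge2$. Let $\pi$ be a probability measure with support $\mathcal X$, and let $\nu$ be a probability measure on $\mathbb R$. None of these depends on $n$. The weight $0$ denotes a missing edge.

**Definition 2.1.** Draw $\xi_1,\dots,\xi_n$ independently from $\pi$, and put $\sigma_0(u)=k$ if $\xi_u\in\mathcal X_k$. Given these positions, the weights $A_{uv}=A_{vu}$, $u<v$, are independent with laws $P_n(\xi_u,\xi_v)$, where
$$P_n(x,y)=\rho\, f_n(x,y)\,\nu+\Big(1-\rho\int f_n(x,y)\,d\nu\Big)\delta_0 .$$
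Here $f_n:\mathcal X^2\to L^1(\nu)$ is measurable, symmetric and nonnegative. The network is either *sparse*, meaning $\rho=\rho_n\to0$ and $\nu\{0\}=0$, or *dense*, meaning $\rho=1$, $\int f_n\,d\nu=1$ and $\nu\ne\delta_0$. We write $d=n\rho$.

The measure $\nu$ may be continuous, discrete or mixed. The weighted SBM is the case $\mathcal X=[K]$.

Connectedness is what identifies the communities when no parametric form is given. For instance, a community made of two isolated degree classes produces the same data as two communities.

### 2.2 Community estimation

The misclustering error $l(\widehat\sigma,\sigma_0)$ is the fraction of nodes on which $\widehat\sigma$ and $\sigma_0$ disagree, minimized over permutations of the labels. Exact recovery means that $l=0$ with high probability (w.h.p.), that is, with probability tending to one.

For $p,p'\ge0$ and $0<s<1$, let
$$\gamma_s(p,p')=sp+(1-s)p'-p^sp'^{\,1-s}\ \ge0 .$$
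For nonnegative functions on a measure space, put $\mathrm{CH}(p,p')=\sup_s\int\gamma_s(p,p')$. For vectors we use counting measure, and we also write
$$\mathrm{KL}(z\|a)=\sum_i\Big(z_i\log\frac{z_i}{a_i}-z_i+a_i\Big).$$

## 3 Recovery algorithm

### 3.1 Algorithm overview

The only tuning parameter is a power of two $L\ge8$. Set aside disjoint sets $V_0,V_1$ of $\lfloor n/L\rfloor$ nodes each, and let $V$ contain the rest.

1. **Discretization.** Place the weights in bins.
2. **Blocks.** Use the edges between $V_0$ and $V$ to partition $V$. Each node is then summarized by its counts over blocks and bins.
3. **Prototypes.** Use the count vectors of $V_1$ to trace the image of the latent space and find its components.
4. **Refinement and consensus.** Assign each node of $V$ to its most likely prototype. Repeat once to label the nodes that were set aside.

### 3.2 Transformation and discretization

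Fix a continuous, strictly increasing distribution function $\Phi$. The bins are $B_0=\{0\}$ and
$$B_j=\{w\neq0:(j-1)/L<\Phi(w)\le j/L\},\qquad 1\le j\le L.$$
Let $M_j$ be the $V_0\times V$ matrix with entries $\mathbf 1\{A_{vw}\in B_j\}$. Let $\hat d$ be $n$ times the fraction of nonzero weights between $V_0$ and $V$.

Given a partition $\mathcal P$ of $V$, a *cell* is a pair $(b,j)$ of a block and a bin. The *profile* of a node $v$ is the vector
$$N_v(b,j)=\#\{w\in b\setminus\{v\}:A_{vw}\in B_j\}.$$
We retain empty blocks, so that all numbers of cells below depend only on $L$.

### 3.3 Initialization

For a matrix $M$, let $\|M\|$ be the maximum of $\alpha^{\mathsf T}M\beta$ over vectors with entries in $[-1,1]$. Alon and Naor [3] give a deterministic polynomial-time algorithm that finds sign vectors with $\alpha^{\mathsf T}M\beta\ge c_0\|M\|$, for an absolute constant $c_0>0$.

**Algorithm 3.1: Split$(M,R)$.** Start from the trivial partition of $V$. For $i=0,\dots,R-1$:

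1. Let $\Pi_i$ be the projection that averages over the current blocks.
2. Apply the Alon–Naor algorithm to $M(I-\Pi_i)$.
3. Split every block according to the sign of the resulting vector $\beta$.

**Algorithm 3.2: Blocks at scale $r$.**

1. Let $\mathcal P_1$ be the common refinement of Split$(M_j,L^4)$ over all $j$. Let $q_1$ be its number of cells.
2. For $0\le i<2q_1$, tile $\mathbb R^{q_1}$ by half-open cubes of side $r$, shifted by $ir/(2q_1)$ in every coordinate. Group the nodes of $V_0$ by the cube containing their $\mathcal P_1$-profile. Let $T_i$ be the projection that averages over these groups.
3. Output $\mathcal P(r)$, the common refinement of $\mathcal P_1$ and of Split$\big((I-T_i)M_j,(Lq_1)^4\big)$ over all $i,j$. Let $q_2$ be its number of cells.

The matrix $(I-T_i)M_j$ compares nodes with similar profiles. Most of the heterogeneity cancels in these comparisons, which exposes a faint community signal.

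**Algorithm 3.3: Prototypes$(\mathcal P,r)$.**

1. Count the $\mathcal P$-profiles of $V_1$ in each half-open cube of the unshifted grid of side $r$.
2. Keep the cubes whose count is at least the largest count divided by $\log(3+r/\sqrt{\hat d})$. Their lower corners are the *prototypes*.
3. Link prototypes at $\ell_\infty$ distance at most $5r$. The connected components are the *groups*.

### 3.4 Refinement and consensus

**Algorithm 3.4: Refinement.**

1. Among powers of two $r,r'\in[1,n^2]$, find the largest $r$ such that Prototypes$(\mathcal P(r'),r)$ has at least two groups for some $r'$. Call it $\hat r$. If none exists, output one community.
2. Let $\widehat{\mathcal P}$ be the common refinement of $\mathcal P(r)$ over powers of two $r\in[\hat r,L^2q_1q_2\hat r]$. Let $q_3$ be its number of cells, and put
$$r_0=\frac{\hat r}{L^3q_3},\qquad t=\frac{\hat d}{Lq_3}.$$
3. Run Prototypes$(\widehat{\mathcal P},r_0)$. Assign $u\in V$ to the group of a prototype $\hat a$ minimizing $\mathrm{KL}(N_u+t\,\|\,\hat a+t)$, where $t$ is added to every coordinate.

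To label $V_0\cup V_1$, repeat the whole procedure with two reserved sets disjoint from them. Match each group of the second run with the group of the first run that shares the most nodes with it.

The running time is polynomial in $n$, with degree independent of $L$. Its constant factor grows very quickly with $L$, so the algorithm shows what is attainable and is not meant for practical use.

## 4 Analysis of misclustering error

### 4.1 Rate of convergence

As in [18], we distinguish a fixed separation between communities from a vanishing one.

#### 4.1.1 Case A: fixed separation

**A1** The network is sparse and $d\to\infty$.

**A2** $f_n\to f$ uniformly, for a continuous $f:\mathcal X^2\to L^1(\nu)$.

**A3** $f(x,\cdot)\ne f(x',\cdot)$ whenever $x,x'$ lie in different communities.

Regard $f(x,\cdot)$ as a function on $(\mathcal X\times\mathbb R,\pi\otimes\nu)$, and define
$$E_n=dD,\qquad D=\min_{k\ne l}\ \min_{x\in\mathcal X_k,\,x'\in\mathcal X_l}\mathrm{CH}\big(f(x,\cdot),f(x',\cdot)\big). \tag{4.1}$$
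By concavity in $s$, restricting the supremum in CH to $[\delta,1-\delta]$ loses at most a factor $1-2\delta$. Hence the divergence is continuous in $(x,x')$, and the minimum is attained and positive.

#### 4.1.2 Case B: vanishing separation

Here $\mathcal X=\Theta\times[K]$, where $\Theta\subset\mathbb R^m$ is compact and convex with nonempty interior. We allow $m=0$, in which case $\Theta$ is a point. The density of $\pi$ is bounded away from zero and infinity. The network may be sparse or dense.

**B1** For some $\varepsilon=\varepsilon_n\to0$, uniformly in $x=(\theta,k)$ and $y=(\theta',l)$,
$$\sqrt{f_n(x,y)}=g_n(\theta,\theta')+\varepsilon\,h_k(\theta,y)+o(\varepsilon)\quad\text{in }L^2(\nu).$$
As maps into $L^2(\nu)$, the $h_k$ are continuous and $g_n\to g$ in $C^1$. Each $g(\theta,\theta')$ is positive $\nu$-almost everywhere.

**B2** The map $\theta\mapsto g(\theta,\cdot)\in L^2(\pi\otimes\nu)$ is injective, and so is its derivative at every point.

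**B3** The following quantity is positive:
$$\Delta=\inf_{\theta\in\Theta,\ k\ne l,\ \zeta\in\mathbb R^m}\big\|h_k(\theta,\cdot)-h_l(\theta,\cdot)-\zeta\cdot\nabla_\theta g(\theta,\cdot)\big\|^2_{L^2(\pi\otimes\nu)} .$$

**B4** $d\varepsilon^2\to\infty$ and $n\varepsilon^m\ge(\log n)^3$.

Define
$$E_n=\tfrac12\,d\varepsilon^2\Delta. \tag{4.2}$$

The same algorithm handles both cases.

**Theorem 4.1.** *Assume Case A or Case B, and let $\tau>0$. For every sufficiently large $L$, the algorithm of Section 3 finds $K$ communities w.h.p., and*
$$\lim_{n\to\infty}\mathbb P\big\{l(\widehat\sigma,\sigma_0)\le e^{-(1-\tau)E_n}\big\}=1 .$$
*Consequently, $\tau$ may be replaced by $o(1)$ if $L\to\infty$ slowly enough.*

#### 4.1.3 Examples

**Example 4.1 (Heterogeneous blocks and counts).** Let $\mathcal X=[K]$. Give each pair of communities an arbitrary edge rate and weight law, Poisson laws included, subject only to A3. Then $D$ is the smallest CH divergence between two communities. This answers the first and third open questions of the January 2017 version of [18], for fixed weight laws. For equal communities with $f=p$ within and $f=p'$ between them, $D=K^{-1}\int(\sqrt p-\sqrt{p'})^2d\nu$, which is the Renyi exponent of [18].

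In the next three examples the communities are equally likely. The parameter $\theta$ is independent of the community, and its support is a compact interval.

**Example 4.2 (Degree correction).** Let $f=\theta\theta'p$ within communities and $f=\theta\theta'p'$ between them, with $p\ne p'$ and $\theta_{\min}>0$. Taking $s=1/2$ and using $\theta+\theta'\ge2\sqrt{\theta\theta'}$ shows that the closest pair has both parameters equal to $\theta_{\min}$. For that pair, $s=1/2$ is optimal by symmetry. Thus
$$D=\frac{\theta_{\min}\,\mathbb E\theta}{K}\int(\sqrt p-\sqrt{p'})^2\,d\nu .$$
Discretization therefore attains the optimal rate in this degree-corrected weighted model, which answers the second question of [18].

**Example 4.3 (Strength correction).** Let $K=2$, let every edge be present with probability $\rho$, and let $\theta$ have support $[0,T]$ with $T>0$. A present edge has weight $\Psi(\theta_u+\theta_v+W_{uv})$, for an unknown strictly increasing $\Psi$. The variable $W_{uv}$ is $N(\delta,1)$ within communities and $N(0,1)$ between them, where $\delta>0$. Then
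$$D=1-\max_{|z|\le T}\tfrac12\Big(e^{-(\delta-z)^2/8}+e^{-(\delta+z)^2/8}\Big)=1-\max_{|z|\le T}e^{-(\delta^2+z^2)/8}\cosh\frac{\delta z}4 .$$
For $\delta\le2$, the bound $\cosh x\le e^{x^2/2}$ places the maximum at $z=0$, so the node effects cost nothing. For $\delta>2$, the point $z=0$ is a strict local minimum, so they strictly lower the exponent. If $T\ge\delta$ and $\delta\to\infty$, they halve it.

**Example 4.4 (A faint signal in a dense network).** In (1.1), let $F$ be symmetric and $C^1$ with $\partial_1F>0$. Let $\theta$ have a density bounded away from zero and infinity. Let the noise density $p$ be positive, with finite Fisher information $J=4\int((\sqrt p)')^2$. If $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, then Case B applies with $m=1$. The difference $h_+-h_-$ is odd in the neighbor's sign, so it is orthogonal to $\nabla_\theta g$. Hence $\Delta=J$ and
$$E_n=n\varepsilon^2J/2,$$
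whatever the function $F$.

#### 4.1.4 Additional discussion of assumptions

Neither case requires bounded likelihood ratios, moments, or smoothness in the weight variable. Case A allows latent spaces of infinite dimension.

In Case B, $\Delta$ measures the part of the community signal that a small change of $\theta$ cannot imitate. The second condition in B4 asks that balls of radius $\varepsilon$ contain many nodes. Given the first condition, it always holds if $m\le1$, and it holds for every $m$ if $d=n^{o(1)}$.

Unlike [18], we draw the memberships at random and require the kernels to converge.

### 4.2 Lower bound

**Theorem 4.2.** *Assume Case A or Case B, and suppose $\limsup E_n/\log n<1$. For every $\tau>0$ and every estimator $\widehat\sigma$ with values in $[K]^n$, even one that knows $\mathcal X$, $\pi$ and $P_n$,*
$$\lim_{n\to\infty}\mathbb P\big\{l(\widehat\sigma,\sigma_0)\ge e^{-(1+\tau)E_n}\big\}=1 .$$

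The proof is in Appendix B.

## 5 Exact recovery thresholds

An error below $1/n$ is zero, so Theorems 4.1 and 4.2 give a sharp threshold.

**Theorem 5.1.** *Assume Case A or Case B. If $\liminf E_n/\log n>1$, the algorithm achieves exact recovery for every sufficiently large $L$. If $\limsup E_n/\log n<1$, every estimator fails to do so w.h.p.*

In Case A with $d=a\log n$, the threshold is $aD=1$. In Example 4.4 it is $n\varepsilon^2J=2\log n$.

## 6 Proof outline: Recovery algorithm

We put $\varepsilon=1$ in Case A, so that $E_n\asymp d\varepsilon^2$ in both cases. Constants $c,C$ depend only on the model, while $c',C'$ may also depend on $L$. The symbol $o(\cdot)$ refers to $n\to\infty$ with $L$ fixed. A statement holds *eventually* if it holds w.h.p. for every sufficiently large fixed $L$.

For a partition of $V$, the mean profile of a position $x$ is
$$a(x)(b,j)=\sum_{w\in b}P_n(x,\xi_w)(B_j).$$

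### 6.1 Discretization of the divergence

**Proposition 6.1.** *There is a power of two $r^*\in[q_1\varepsilon d,\,Cq_1\varepsilon d]$ such that, for each $\tau>0$, the following holds eventually. Take any refinement of $\mathcal P(r^*)$, with $q$ cells, and let $t=\hat d/(Lq)$. Then all $x,x'$ in different communities satisfy*
$$\mathrm{CH}\big(a(x)+t,a(x')+t\big)\ge(1-\tau)E_n,\qquad \|a(x)-a(x')\|_\infty\ge\frac{c\,\varepsilon d}{q\sqrt L}.$$

### 6.2 Analysis of the prototypes

**Proposition 6.2.** *Eventually $\varepsilon d/(Lq_2)\le\hat r\le C\varepsilon d$, and $\widehat{\mathcal P}$ refines $\mathcal P(r^*)$. Moreover, the final prototypes form exactly $K$ groups. After relabeling, the $k$th group is within Hausdorff distance $2r_0$ of $a(\mathcal X_k)$ in $\ell_\infty$.*

### 6.3 Analysis of the refinement

**Proposition 6.3.** *Let $\tau>0$. Condition on all positions and all edges meeting $V_0\cup V_1$. Eventually, each $u\in V$ is misclassified with conditional probability at most $e^{-(1-\tau)E_n}$.*

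*Proof of Theorem 4.1.* Apply Proposition 6.3 with $\tau/2$, where we may assume $\tau<1$. By Markov's inequality, w.h.p. each run misclassifies at most $\frac12ne^{-(1-\tau)E_n}=o(n)$ nodes. Every community has $\Theta(n)$ nodes labeled in both runs, so the consensus step matches the groups correctly. ∎

## 7 Conclusion

Node heterogeneity can lower the best possible exponent, but in the regimes studied here, not knowing its form causes no further loss. Three questions remain open.

1. For dense networks near the exact recovery threshold, B4 permits only one nuisance parameter per node. We do not know whether this restriction is necessary. Local polynomial differencing may relax it for smoother kernels.
2. The number of communities is fixed throughout. It would be useful to let it grow with $n$.
3. Our dependence on $L$ is impractical. A spectral version with useful finite-sample guarantees would be valuable.

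## A Proofs of propositions in Section 6

### A.1 Preliminary bounds

The ratio $\hat d/d$ converges in probability to a positive constant. Let $\bar M_j=\mathbb E[M_j\mid\xi]$. The entries of $M_j$ have conditional variance at most $C\rho$. Bernstein's inequality and a union bound over at most $2^n$ pairs of sign vectors give, w.h.p.,
$$\max_j\|M_j-\bar M_j\|\le Cn\sqrt d=o(n\varepsilon d). \tag{A.1}$$

In Case A, every partition satisfies
$$\|a(x)-a(x')\|_1\le2d\sup_y\|f(x,y)-f(x',y)\|_{L^1}+o(d). \tag{A.2}$$

In Case B, put $f=g^2$. By B1, $f_n=g_n^2+2\varepsilon gh_k+o(\varepsilon)$ uniformly in $L^1(\nu)$. Hence, for $x=(\theta,k)$ and $x'=(\theta',l)$,
$$\|a(x)-a(x')\|_1\le Cd|\theta-\theta'|+C\varepsilon d\,\mathbf 1\{k\ne l\}+o(\varepsilon d). \tag{A.3}$$
When $k=l$, we used uniform continuity of $h_k$ for $|\theta-\theta'|\le\varepsilon$, and its boundedness otherwise.

These bounds imply two facts in both cases.

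**(F1)** Any two points of $a(\mathcal X_k)$ are joined by a finite chain in $a(\mathcal X_k)$ with steps $o(\varepsilon d)$.

**(F2)** Any two of the sets $a(\mathcal X_k)$ are at distance at most $C\varepsilon d$.

### A.2 The splitting routine

Let $\mathrm{dist}(z,\mathcal P)$ be the $\ell_1$ distance from $z\in\mathbb R^V$ to the vectors that are constant on the blocks of $\mathcal P$.

**Lemma A.1.** *Let $\mathcal P$ refine Split$(M,R)$. For every matrix $\bar M$ with rows $\bar M_v$, and every $\alpha\in[-1,1]^{V_0}$,*
$$\mathrm{dist}(\alpha^{\mathsf T}\bar M,\mathcal P)\le C\Big(\|M-\bar M\|+\frac n{\sqrt R}\sum_v\|\bar M_v\|_\infty\Big).$$

*Proof.* The sign vector $\beta$ found in round $i$ satisfies $(I-\Pi_i)\beta=(\Pi_{i+1}-\Pi_i)\beta$, and this vector has entries in $[-2,2]$. Therefore
$$c_0\|M(I-\Pi_i)\|\le2\|M-\bar M\|+\sqrt n\sum_v\|(\Pi_{i+1}-\Pi_i)\bar M_v\|_2 .$$
The projections $\Pi_{i+1}-\Pi_i$ are mutually orthogonal, so
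$$\sum_{i<R}\|(\Pi_{i+1}-\Pi_i)\bar M_v\|_2\le\sqrt{Rn}\,\|\bar M_v\|_\infty.$$
Averaging over rounds shows that, for some $i$, $\|M(I-\Pi_i)\|$ obeys the stated bound. So does $\|\bar M(I-\Pi_i)\|$, after increasing $C$. Finally, $\alpha^{\mathsf T}\bar M\Pi_i$ is constant on the blocks of $\mathcal P$. ∎

### A.3 Functions captured by a partition

Consider continuous maps $\phi:\mathcal X\to L^1(\nu)$, with the supremum norm. Define
$$\mathrm{err}(\phi,\mathcal P)=\inf_{\tilde\phi}\frac1n\sum_{w\in V}\|\phi(\xi_w)-\tilde\phi(w,\cdot)\|_{L^1(\nu)},$$
where $\tilde\phi$ is constant on each set $b\times B_j$. A random partition, depending on $n$ and $L$, *captures* $\phi$ if for every $\eta>0$ we eventually have $\mathrm{err}(\phi,\mathcal P)\le\eta$. The captured functions form a closed linear subspace, and they remain captured under refinement.

Let $\phi^{(j)}=\big(\int_{B_j}\phi(\xi_w)\,d\nu\big)_{w\in V}$, and let $\mathsf E_L$ average over bins with respect to $\nu$. Then
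$$\mathrm{err}(\phi,\mathcal P)\le\sup_y\|\phi(y)-\mathsf E_L\phi(y)\|_{L^1}+\frac1n\sum_j\mathrm{dist}(\phi^{(j)},\mathcal P). \tag{A.4}$$
The bins are nested and generate the Borel sets. By martingale convergence and compactness of $\phi(\mathcal X)$, the first term tends to zero as $L\to\infty$.

Call a bin or cell *charged* if $\nu(B_j)>0$. Let $\phi[\mathcal P]$ be the array $n^{-1}\sum_{w\in b}\phi^{(j)}_w$, indexed by charged cells. On these cells, $a(x)=d\,f_n(x,\cdot)[\mathcal P]$.

**Lemma A.2.** *Let $\Gamma$ be a set of lower semicontinuous, positively homogeneous functions $\gamma:\mathbb R^2\to[0,\infty]$ with $\gamma(0)=0$. Let $\mathcal K$ be a compact set of pairs of functions captured by $\mathcal P$. Suppose that*
$$\sup_{\gamma\in\Gamma}\int\gamma(\phi)\,d(\pi\otimes\nu)>T\qquad\text{for every }\phi\in\mathcal K.$$
*Then there is $\eta>0$ such that the following holds eventually. If $\mathcal P'$ refines $\mathcal P$, $\phi\in\mathcal K$ and $\|z-\phi[\mathcal P']\|_1\le\eta$, then*
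$$\sup_{\gamma\in\Gamma}\sum_{(b,j)}\gamma(z(b,j))>T .$$

*Proof.* Fix $\phi$, and choose $\gamma$ with $\int\gamma(\phi)>T$. The functions
$$\gamma^B(z)=\inf_{z'}\{\gamma(z')+B\|z-z'\|_1\}$$
are $B$-Lipschitz and homogeneous, and they increase to $\gamma$. Choose $B$ and $\delta>0$ with $\int\gamma^B(\phi)>T+2\delta$. By the law of large numbers, eventually
$$\frac1n\sum_{w\in V}\int\gamma^B(\phi(\xi_w))\,d\nu>T+\delta .$$

Let $\tilde\phi$ be constant on cells and approximate $\phi$ with total error at most $\eta$. By homogeneity, the same expression for $\tilde\phi$ equals $\sum\gamma^B(\tilde\phi[\mathcal P'])$. Also $\|z-\tilde\phi[\mathcal P']\|_1\le2\eta$. Thus $\sum\gamma(z)>T+\delta-3B\eta$, which exceeds $T$ for small $\eta$.

After halving $\eta$, the conclusion holds on a neighborhood of $\phi$. A finite subcover of $\mathcal K$ completes the proof. ∎

**Lemma A.3.** *The partition $\mathcal P_1$ captures $f(x,\cdot)$ for every $x$. In Case B it also captures the coordinates of $\nabla_\theta f(\theta,\cdot)$, and eventually all its refinements satisfy*
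$$\|a(\theta,k)-a(\theta',l)\|_1\ge cd|\theta-\theta'|-C\varepsilon d, \tag{A.5}$$
*even when the norm is restricted to charged cells.*

*Proof.* Fix $\eta>0$. Choose a neighborhood of $x$ on which $f(x',\cdot)$ is within $\eta$ of $f(x,\cdot)$. Let $S$ be the set of nodes of $V_0$ in this neighborhood. W.h.p. $|S|\ge c_\eta|V_0|$, with $c_\eta$ independent of $L$.

Apply Lemma A.1 to each charged bin, with $\alpha=\mathbf 1_S$ and $R=L^4$, and divide by $\rho|S|$. The entries of $\bar M_j$ are at most $C\rho$. Using (A.1), we obtain
$$\frac1n\sum_j\mathrm{dist}\big(f(x,\cdot)^{(j)},\mathcal P_1\big)\le\eta+\frac{C}{c_\eta L}+o(1).$$
With (A.4), this proves the first claim. The derivatives are limits of difference quotients, so they are captured too.

In Case B, consider the secants $(f(\theta,\cdot)-f(\theta',\cdot))/|\theta-\theta'|$, together with the derivatives in unit directions. They form a compact set of captured functions. By B2 and positivity of $g$, their $L^1(\pi\otimes\nu)$ norms are bounded below. The secants of $g_n^2$ differ from those of $f$ by $o(1)$, uniformly. Lemma A.2 with $\gamma(z)=|z_1|$, and the bound $f_n=g_n^2+O(\varepsilon)$, now give (A.5). ∎

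The next lemma is the step that finds a faint signal.

**Lemma A.4.** *In Case B, there is a power of two $r^*\in[q_1\varepsilon d,Cq_1\varepsilon d]$ such that $\mathcal P(r^*)$ captures*
$$\psi=2g(\theta,\cdot)\big(h_k(\theta,\cdot)-h_l(\theta,\cdot)\big)$$
*for all $\theta,k,l$.*

*Proof.* By continuity, we may take $\theta$ in the interior of $\Theta$, and we may assume $k\ne l$. All profiles in this proof refer to $\mathcal P_1$. Put $e_v=\|N_v-a(\xi_v)\|_1$. Although the partition depends on the data, (A.1) gives
$$\sum_{v\in V_0}e_v=\sum_{b,j}\|(M_j-\bar M_j)\mathbf 1_b\|_1=o(n\varepsilon d). \tag{A.6}$$

*Step 1: pairs.* Fix $\eta>0$ and a small cube around $\theta$. Divide it into equal subcubes with side of order $\varepsilon/\log\log n$. By B4 and Chernoff's bound, w.h.p. each subcube contains at least half its expected number of nodes of $V_0$ from each community. We can therefore form at least $c_\eta|V_0|$ disjoint pairs $(v,v')$, with $v$ in community $k$ and $v'$ in community $l$, both in the same subcube. If the cube is small enough, B1 gives
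$$\sup_y\Big\|\frac{f_n(\xi_v,y)-f_n(\xi_{v'},y)}{\varepsilon}-\psi(y)\Big\|_{L^1}\le\eta+o(1) \tag{A.7}$$
for every pair. These pairs are used only in the analysis.

*Step 2: a good shift.* By (A.3) and (A.6), all but $o(n)$ pairs satisfy $\|N_v-N_{v'}\|_\infty\le C_1\varepsilon d$, where $C_1\ge1$ depends only on the model. Let $r^*$ be the least power of two exceeding $2C_1q_1\varepsilon d$.

For such a pair, each coordinate is separated by at most one of the $2q_1$ shifted grids. Hence some shift $i$ places at least a third of all pairs in common cubes. Let $\alpha$ be $+1$ on the first members of these pairs, $-1$ on their second members, and zero elsewhere. Then $T_i\alpha=0$, so
$$\alpha^{\mathsf T}(I-T_i)\bar M_j=\alpha^{\mathsf T}\bar M_j .$$

*Step 3: the residual rows are small.* Take any two nodes $v,v'$ whose profiles share a cube. For charged $j$, B1 and (A.5) give
$$\|(\bar M_j)_v-(\bar M_j)_{v'}\|_\infty\le C\rho\big(|\theta_v-\theta_{v'}|+\varepsilon\big)\le\frac{C\rho}{d}\big(q_1r^*+e_v+e_{v'}\big).$$
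Average over $v'$ in the cube, sum over $v$, and use (A.6). This yields
$$\sum_v\big\|((I-T_i)\bar M_j)_v\big\|_\infty\le Cq_1^2\varepsilon\rho|V_0|.$$
Moreover, $\|(I-T_i)(M_j-\bar M_j)\|\le2\|M_j-\bar M_j\|=o(n\varepsilon d)$.

*Step 4: conclusion.* Apply Lemma A.1 to $(I-T_i)M_j$ and $(I-T_i)\bar M_j$, with $R=(Lq_1)^4$. Divide by $\varepsilon\rho$ times the number of selected pairs. Together with (A.7), this gives
$$\frac1n\sum_j\mathrm{dist}\big(\psi^{(j)},\mathcal P(r^*)\big)\le\eta+\frac C{c_\eta L}+o(1).$$
The claim follows from (A.4). ∎

### A.4 Proof of Proposition 6.1

We may drop uncharged cells, since their contributions to CH are nonnegative. Adding $t$ changes $a(x)/d$ by at most $C/L$ in $\ell_1$.

*Case A.* Take any power of two $r^*\in[q_1d,2q_1d]$. The pairs $(f(x,\cdot),f(x',\cdot))$, for $x,x'$ in different communities, form a compact set and are captured by $\mathcal P_1$. Apply Lemma A.2 with $T=(1-\tau)D$ and $\Gamma=\{\gamma_s\}$, where $\gamma_s=\infty$ outside the nonnegative quadrant.

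*Case B.* Let $x=(\theta,k)$ and $x'=(\theta+\varepsilon\zeta,l)$, and write $a,a'$ for their mean profiles. Taking $s=1/2$ gives
$$\mathrm{CH}(a+t,a'+t)\ge\frac14\sum\frac{(a-a')^2}{a+a'+2t}.$$
The denominators sum to at most $Cd$. By Cauchy–Schwarz and (A.5), the right side is at least $E_n$ when $|\zeta|>Z$, for a constant $Z$ depending only on the model.

For $|\zeta|\le Z$, the right side equals $\frac18d\varepsilon^2\sum z_1^2/z_2$, where
$$z=\Big(\frac{a-a'}{\varepsilon d},\ \frac{a+a'+2t}{2d}\Big).$$
By B1, $z$ is within $C/L+o(1)$ in $\ell_1$ of the cell array of
$$\phi=\big(2g\,(h_k-h_l-\zeta\cdot\nabla_\theta g),\ g^2\big)(\theta,\cdot).$$
These pairs form a compact set, and they are captured by Lemmas A.3 and A.4. They satisfy $\int\phi_1^2/\phi_2\ge4\Delta$. Apply Lemma A.2 to the lower semicontinuous extension of $z_1^2/z_2$ from $z_2>0$, taken infinite for $z_2<0$. This proves the first inequality.

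For the second inequality, direct calculation gives, for every $z\ge0$,
$$s\,\mathrm{KL}(z\|p)+(1-s)\,\mathrm{KL}(z\|p')=\mathrm{KL}(z\|p^sp'^{\,1-s})+\sum\gamma_s(p,p').$$
Hence
$$\mathrm{CH}(p,p')\le\max\{\mathrm{KL}(z\|p),\mathrm{KL}(z\|p')\}. \tag{A.8}$$
Take $z=p$ and use $\mathrm{KL}(p\|p')\le\sum(p-p')^2/p'$. The first inequality with $\tau=1/2$ then gives $E_n/2\le q\|a(x)-a(x')\|_\infty^2/t$, which is the claim. ∎

### A.5 Proof of Proposition 6.2

**Lemma A.5.** *Fix a sufficiently large $L$ and a constant $\kappa>0$. Consider $O(\log^2n)$ pairs $(\mathcal P,r)$ determined by the edges between $V_0$ and $V$. Suppose each $\mathcal P$ refines $\mathcal P_1$ and has a bounded number $q$ of cells, and that $\kappa\varepsilon d\le r\le n^2$. Then w.h.p., for all these pairs, the prototypes are within Hausdorff distance $2r$ of $a(\mathcal X)$ in $\ell_\infty$.*

*Proof.* Primed constants may depend on $\kappa$ and $q$ here. Condition on the positions in $V_0\cup V$ and the edges between $V_0$ and $V$. The profiles of $V_1$ are then independent copies of a vector $N$, with position $\xi\sim\pi$.

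Let $\mu=1$ in Case A and $\mu=\min(1,r/d)^m$ in Case B. For all $x\in\mathcal X$ and $z\in\mathbb R^q$,
$$\pi\{\|a(\xi)-a(x)\|_\infty\le r/4\}\ge c'\mu,\qquad \pi\{\|a(\xi)-z\|_\infty\le r\}\le C'\mu .$$
In Case A this follows from (A.2), compactness and full support. In Case B it follows from (A.3), (A.5), convexity of $\Theta$ and the bounds on the density of $\pi$.

Bernstein's inequality gives $\mathbb P\{\|N-a(\xi)\|_\infty\ge s\sqrt d\mid\xi\}\le C'e^{-s}$ for all $s\ge0$. Also $r/\sqrt d\to\infty$ uniformly. Summing over the grid cube that contains $a(\xi)$ gives two upper bounds.

- Every cube contains $N$ with probability at most $C'\mu$.
- If the lower corner of a cube is farther than $2r$ from $a(\mathcal X)$, the probability is at most $C'\mu e^{-r/\sqrt d}$.

Conversely, for every $x$, one of the at most $2^q$ cubes meeting the ball of radius $r/2$ around $a(x)$ has probability at least $c'\mu$. Its lower corner is within $2r$ of $a(x)$.

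Put $\lambda=\log(3+r/\sqrt{\hat d})$. Then $\lambda\to\infty$, $\lambda\le3\log n$ and $\lambda e^{-r/\sqrt d}\to0$. Moreover, $|V_1|\mu/\lambda\ge c'\log^2n$, using B4 in Case B. Apply Chernoff's bound to the at most $(n+1)^q$ possible cubes of each pair. W.h.p., the largest count is $\Theta(|V_1|\mu)$, every cube of probability at least $c'\mu$ is kept, and every distant cube is discarded. ∎

Apply the lemma with $\kappa=1/(L^4q_2q_3)$. Include the pairs in step 1 of Algorithm 3.4 and the possible pairs $(\widehat{\mathcal P},r_0)$, one for each value of $\hat r$, whenever their scale is at least $\kappa\varepsilon d$.

For each such pair, (F1) shows that all prototypes within $2r$ of $a(\mathcal X_k)$ lie in one group. Two communities share a group if their images are within distance $r$. If all images are more than $9r$ apart, there are exactly $K$ groups, one for each community.

Fact (F2) now gives $\hat r\le C\varepsilon d$. For the lower bound, use $\mathcal P(r^*)$ and a power of two $r$ between $\varepsilon d/(Lq_2)$ and twice that value. By Proposition 6.1, the images are more than $9r$ apart when $L$ is large. Hence $\hat r\ge\varepsilon d/(Lq_2)$.

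For large $L$, these bounds imply $\hat r\le r^*\le L^2q_1q_2\hat r$. Thus $\widehat{\mathcal P}$ refines $\mathcal P(r^*)$. Its images are separated by at least $c\varepsilon d/(q_3\sqrt L)>9r_0$, which completes the proof. ∎

### A.6 Proof of Proposition 6.3

**Lemma A.6.** *Let $N$ be a sum of independent random standard basis vectors of $\mathbb R^q$, with mean $a$. For $T\ge0$,*
$$\mathbb P\{\mathrm{KL}(N\|a)\ge T\}\le(2T+2)^qe^{q-T}.$$

*Proof.* Ignore coordinates with $a_i=0$. On the event in question, there are integers $T_i\in[0,T]$ with $\sum T_i\ge T-q$ and $\mathrm{KL}(N_i\|a_i)\ge T_i$. Fix these integers and the signs of $N_i-a_i$. There are at most $(2T+2)^q$ choices.

If a choice is feasible, let $z_i\ge0$ lie on the chosen side of $a_i$ and satisfy $\mathrm{KL}(z_i\|a_i)=T_i$. Put $\lambda_i=\log(z_i/a_i)$, interpreted as a limit if $z_i=0$. The chosen event implies $\langle\lambda,N\rangle\ge\langle\lambda,z\rangle$. Since $\mathbb Ee^{\langle\lambda,N\rangle}\le\exp\langle e^\lambda-1,a\rangle$, its probability is at most $e^{-\sum T_i}$. ∎

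**Lemma A.7.** *Let $p,p'\in[t,\infty)^q$ satisfy $\|p-p'\|_\infty\le\eta\le t/L$. For every $z\ge0$,*
$$\mathrm{KL}(z\|p')\le(1+1/L)\,\mathrm{KL}(z\|p)+3Lq\eta^2/t .$$

*Proof.* Put $\lambda=L\log(p/p')$. Then $|\lambda_i|\le1$ and $p_i\lambda_i^2\le2L^2\eta^2/t$. We have
$$\mathrm{KL}(z\|p')-\mathrm{KL}(z\|p)=L^{-1}\langle\lambda,z-p\rangle+\mathrm{KL}(p\|p').$$
By convex duality,
$$\langle\lambda,z-p\rangle\le\mathrm{KL}(z\|p)+\langle p,e^\lambda-1-\lambda\rangle\le\mathrm{KL}(z\|p)+2L^2q\eta^2/t.$$
Finally, $\mathrm{KL}(p\|p')\le q\eta^2/t$. ∎

To prove the proposition, assume $\tau<1$. Work on the events of Proposition 6.2 and of Proposition 6.1 with $\tau/4$. The edges inside $V$ have not been used to build the blocks or prototypes. Thus, under the conditioning, $N_u$ is a sum of independent basis vectors. Its mean $\tilde a$ differs from $a(\xi_u)$ only by the term $w=u$, so $\|\tilde a-a(\xi_u)\|_\infty\le1\le r_0$.

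Put $z=N_u+t$ and $G=\mathrm{KL}(N_u\|\tilde a)$. The log-sum inequality gives $\mathrm{KL}(z\|\tilde a+t)\le G$. We apply Lemma A.7 with $\eta=3r_0$. This is allowed for large $L$, because
$$\frac\eta t=\frac{3\hat r}{L^2\hat d}\le\frac C{L^2},\qquad \frac{3Lq_3\eta^2}t=\frac{27\hat r^2}{L^4\hat d}\le\frac{CE_n}{L^4}.$$

Some prototype of the correct group is within $3r_0$ of $\tilde a$. If $u$ is misclassified, the selected prototype scores at least as well as this one, and it is within $2r_0$ of $a(x')$ for some $x'$ in another community. At most two applications of Lemma A.7 give
$$\max\big\{\mathrm{KL}(z\|a(\xi_u)+t),\ \mathrm{KL}(z\|a(x')+t)\big\}\le(1+1/L)^2G+CE_n/L^4 .$$
By (A.8), the left side is at least $(1-\tau/4)E_n$. For large $L$, misclassification therefore implies $G\ge(1-\tau/2)E_n$. Lemma A.6 completes the proof, since $q_3$ is fixed and $E_n\to\infty$. ∎

## B Proof of Theorem 4.2

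Fix a small $\delta>0$. We find many nodes whose edges carry almost no information about which of two communities they belong to.

**Step 1: close pairs.** We define a law $\omega$ on pairs $(x,x')$ of positions in different communities.

In Case A, let $\omega$ be $\pi\otimes\pi$ conditioned on such pairs with $\mathrm{CH}(f(x,\cdot),f(x',\cdot))<(1+\delta)D$. This set is open and nonempty.

In Case B, choose $k,l,\zeta$ and a closed ball in the interior of $\Theta$ on which the squared norm in B3 is below $(1+\delta)\Delta$. Call that squared norm $\Delta(\theta)$. Draw $\theta$ uniformly from the ball, and put $x=(\theta,k)$ and $x'=(\theta+\varepsilon\zeta,l)$.

In both cases the marginals of $\omega$ are at most $C\pi$. The squared Hellinger distance between $P_n(x,y)$ and $P_n(x',y)$ is at most $C\rho\varepsilon^2=O(E_n/n)$, uniformly in $y$. For a fixed pair in Case A, or a fixed $\theta$ in Case B,
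$$\frac n{E_n}\int\Big(1-\int dP_n(x,y)^s\,dP_n(x',y)^{1-s}\Big)\pi(dy)\longrightarrow\chi(s),\qquad0<s<1, \tag{B.1}$$
where
$$\chi(s)=\frac1D\int\gamma_s\big(f(x,\cdot),f(x',\cdot)\big)\quad\text{or}\quad\chi(s)=4s(1-s)\frac{\Delta(\theta)}\Delta,$$
respectively.

To verify (B.1), note that in a sparse network the atom at zero contributes only $O(\rho^2\varepsilon^2)$ to the integrand. Case A then follows from A2. For Case B, the ratio $\gamma_s(p,p')/(\sqrt p-\sqrt{p'})^2$ is bounded and tends to $2s(1-s)$ as $p/p'\to1$. The claim follows from the $L^2$ expansion in B1 and positivity of $g$.

The function $\chi$ is nonnegative, concave and differentiable, and $\sup\chi<1+\delta$.

**Step 2: overlap of two rows.** Fix a set $U$ of $\lfloor n/E_n^2\rfloor$ nodes, and condition on the positions outside $U$. Let $Q,Q'$ be the laws of the edges from a node to $U^c$ when its position is $x$ or $x'$. By (B.1), the uniform Hellinger bound and the law of large numbers,
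$$E_n^{-1}\log\int dQ^s\,dQ'^{\,1-s}\to-\chi(s)$$
in probability.

Let $Z=\log(dQ/dQ')$. Under the probability measure proportional to $dQ^s\,dQ'^{\,1-s}$, Chernoff bounds at points near $s$ show that $Z/E_n\to-\chi'(s)$. On the common support,
$$\min(dQ,dQ')=dQ^s\,dQ'^{\,1-s}\min\{e^{(1-s)Z},e^{-sZ}\}.$$
It follows that
$$-\frac1{E_n}\log\int\min(dQ,dQ')\le\chi(s)+\max\{(1-s)\chi'(s),-s\chi'(s)\}+o_{\mathbb P}(1).$$

If $\chi$ has an interior maximizer, take it for $s$, so that the second term vanishes. If $\chi$ is decreasing, let $s\downarrow0$. Concavity then gives $-s\chi'(s)\le\chi(s)-\chi(2s)\to0$. The increasing case is symmetric. Thus each pair has overlap at least $e^{-(1+2\delta)E_n}$ w.h.p. By Fubini's theorem, w.h.p. the $\omega$-average of the overlap is at least half this value.

**Step 3: erased nodes.** Since the marginals of $\omega$ are at most $C\pi$, we may generate each position in $U$ as follows. With a constant probability $c>0$, draw a pair from $\omega$ and choose one member using a fair bit. Otherwise, draw from the remaining part of $\pi$.

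Given the pair, decompose $Q$ and $Q'$ into their common part $\min(Q,Q')$ and two remainders. Call a node *erased* if it was generated from a pair and its edges to $U^c$ were drawn from the common part. This event does not depend on its bit.

Let $U'$ be the set of erased nodes. Given the positions outside $U$, nodes are erased independently. For small $\delta$, the hypothesis $\limsup E_n/\log n<1$ gives, w.h.p.,
$$|U'|\ge ne^{-(1+3\delta)E_n}\to\infty .$$

**Step 4: Fano's inequality.** Reveal $U'$, its pairs, all positions outside $U'$ and all edges not contained in $U$. The bits of $U'$ remain independent and fair.

The remaining edges are independent given the bits. An edge meeting $U'$ has at most four equally likely laws, whose pairwise squared Hellinger distances are $O(E_n/n)$. Each law is at most four times their average, so its $\chi^2$ divergence from the average is also $O(E_n/n)$. The mutual information between the bits and the remaining edges is therefore at most
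$$C|U'|\,|U|\,E_n/n\le C|U'|/E_n .$$

If $l(\widehat\sigma,\sigma_0)\le|U'|/(4n)$, some relabeling of $\widehat\sigma$ is correct on three quarters of $U'$. For an estimate independent of the bits, Hoeffding's inequality bounds the probability of this event by $K!\,e^{-|U'|/8}$. Fano's inequality then bounds its conditional probability, for any estimator, by
$$\frac{C|U'|/E_n+\log2}{|U'|/8-\log K!}\longrightarrow0 .$$
Hence $l(\widehat\sigma,\sigma_0)\ge\frac14e^{-(1+3\delta)E_n}$ w.h.p. Choosing $\delta<\tau/3$ completes the proof. ∎
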